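# Tracy–Widom limiting distribution for optimal alignment scores with $n^\alpha$ gaps in one string, $\alpha<3/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string of $n-k$ fair signs is aligned with an independent string of $n$ letters by inserting $k=\lfloor n^\alpha\rfloor$ gaps into the first string. The letters of the second string are fair signs or standard normal variables, and an aligned pair scores its product. We prove that for every $0<\alpha<3/4$ the optimal score, suitably centered and divided by $n^{1/2}k^{-1/6}$, converges to the Tracy–Widom distribution. Duan, Matzinger and Popescu proved this for normal letters and $\alpha<1/9$, and conjectured it for binary letters and small $\alpha$.

For normal letters the exponent $3/4$ is sharp. When $3/4\le\alpha<1$, the variance is $kn^{o(1)}$ and no centering gives a Tracy–Widom limit on the above scale. For binary letters in that range we prove only the upper bound on the variance.

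## 1. Introduction

To decide whether two DNA strings have a common ancestor, one inserts gaps so that they look as similar as possible, and asks whether the resulting score is unusually high. This requires the distribution of the optimal score of unrelated strings.

We study the model of Duan, Matzinger and Popescu [DMP], where only one string receives gaps. Let the $X_i$ be independent fair signs. Independently, let the $Y_j$ be independent fair signs (the *binary case*) or independent standard normal variables (the *normal case*). The optimal score of $X_1\dots X_{n-k}$ against $Y_1\dots Y_n$ is
$$L_n^k=\max_{1\le j_1<\dots<j_{n-k}\le n}\ \sum_{i=1}^{n-k}X_iY_{j_i}.$$
For example, the following alignment has $n=6$, $k=2$ and score $2$:
$$\begin{array}{c|c|c|c|c|c|c}X&+&&-&-&&+\\\hline Y&+&+&-&+&-&+\end{array}$$

It is shown in [DMP] that a scoring function has an additive part, which contributes a normal term independent of the alignment. The authors ask whether the remainder, here $L_n^k$, has Tracy–Widom fluctuations. They prove this in the normal case for $k=n^\alpha$ with $\alpha<1/9$. They conjecture it in the binary case for small $\alpha$, and ask what happens with many more gaps.

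*We show that in both cases $L_n^k$ has Tracy–Widom fluctuations on the scale $n^{1/2}k^{-1/6}$ for every $0<\alpha<3/4$. In the normal case this fails for $3/4\le\alpha<1$, and for all $0<\alpha<1$ the standard deviation is $n^{\max(1/2-\alpha/6,\,\alpha/2)+o(1)}$.*

The heuristic reason for the threshold is a second normal component. The score is about $2\sqrt{nk}$, times a factor that depends on empirical statistics of the two strings. These fluctuate by $n^{-1/2}$ and so move the score by $\sqrt k$. This equals $n^{1/2}k^{-1/6}$ at $k=n^{3/4}$.

The proof compares the alignment with Brownian last passage percolation on a sequence of growing scales. Put $\epsilon=\sqrt{k/n}$. On a stretch containing $T$ gaps, we bound the error of the comparison by roughly $\epsilon T^{1/6}$ for a fixed typical $X$, and by $\epsilon^2T^{1/3}$ on average over $X$. Simply adding errors would give the exponent $2/3$ in both bounds. The first gain comes from cancellation between different parts of $X$. The second comes from the fact that, to leading order, the average error only shifts the centering. Both bounds are small for $T\ll\epsilon^{-6}$, and at $T=k$ this means $k\ll n^{3/4}$.

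### 1.1. History of this problem

The order of the fluctuations of alignment scores has been debated since Chvátal and Sankoff [CS] and Waterman [Wat]. Linear variance has been proved for certain letter distributions, for instance in [LM]. Hwa and Lässig [HL] related alignment to directed polymers, for which Tracy–Widom limits are expected. Majumdar and Nechaev [MN] obtained such a limit after replacing the scores of the letter pairs by independent variables.

The Brownian model has the law of the largest eigenvalue of a GUE matrix [Ba, GTW, OY]. For independent weights with a general law in an $n\times n^\alpha$ rectangle, Baik and Suidan [BS] and Bodineau and Martin [BM] deduced Tracy–Widom limits by coupling with Brownian motions. With enough moments this reaches $\alpha<3/7$; see also [MZ]. The proof in [DMP] is a coupling too. Its additional difficulty is that the $nk$ weights are built from only $2n$ letters. We use couplings only on the smallest scale.

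Several tools are borrowed. The replacement scheme is Lindeberg's. The description of passage values by non-intersecting lines is from [DOV]. The reduction of general initial data to finitely many such lines is from [SV], and their resampling is from [CH]. Lemma 5.6 is a form of Siegmund's corrected diffusion approximation [Si], and the signed combination in Lemma 5.4 is a Richardson extrapolation.

Section 2 rewrites the score as a passage value. Section 3 carries out the induction on scales, assuming four lemmas. The main results, Theorems 4.1 and 4.2, are in Section 4. Section 5 proves the four lemmas.

## 2. Removing the normal component and rewriting the score as a passage value

In the binary case, let a pair $x,y$ score $a_0+a_1(x+y)/2+a_2xy$ with $a_2>0$, and let a letter $y$ aligned with a gap score $a_0/2+a_1y/2+a_4$. In the notation of [DMP] this is $a_0S_0+a_1S_1+a_2S_2+a_4S_4$. The optimal score equals
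$$\text{const}+\tfrac{a_1}2\Big(\sum X_i+\sum Y_j\Big)+a_2L_n^k .$$
The middle term is asymptotically normal, so it remains to study $L_n^k$. We do not treat the fifth component $S_3$ of [DMP].

**Conventions.** Fix $0<\alpha<1$ and put $k=\lfloor n^\alpha\rfloor$ and $\epsilon=\sqrt{k/n}$. Let $M=\lceil n^\eta\rceil$, where $\eta>0$ is sufficiently small in terms of $\alpha$. The letters $C,c$ denote absolute constants.

A sequence $A\ge1$ is *mild* if $A=n^{o(1)}$. We write $u\prec v$ if $|u|\le Av$ for a mild $A$ that depends only on fixed parameters and on mild sequences chosen earlier. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By a diagonal argument, a statement valid with $n^\delta$ and $n^{-D}$ for all $\delta,D>0$ is valid with a mild factor and a negligible error.

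All levels, times and finite values of functions below are of polynomial size. We may therefore take union bounds and drop exceptional events from expectations, and we omit negligible errors. *Typical* $X$ means all $X$ outside a set of negligible probability.

**Slabs.** Extend both strings to $\mathbb Z$. A *slab* is a time interval, which paths cross while moving upward through the levels $d\in\mathbb Z$.

- In a *string slab*, column $j$ occupies the times $[(j-1)\epsilon^2,j\epsilon^2]$. There a path on level $d$ either stays and gains $\epsilon X_{j-d}Y_j$, or climbs one level and gains $\epsilon c_*$. The constant $c_*$ comes from Lemma 5.6 and equals $1$ in the binary case. We also charge a small amount $\mu$ per unit time, to be chosen later.
- In a *Brownian slab*, a path on level $d$ collects the increments of a Brownian motion $B_d$, and may climb at any time. The $B_d$ are independent of each other and of the strings.

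A *hybrid* is a concatenation of a bounded number of slabs of these two kinds. Given $X$, disjoint slabs are independent.

The *kernel* $K(x,y)$ of a slab of length $t$ is the largest gain of a path from level $x$ to level $y$, minus $t+(y-x)$. For the string slab $[0,k]$,
$$K(0,k)=\epsilon(L_n^k+c_*k)-(2+\mu)k.\tag{2.1}$$

Write $D=y-x$ and $q=q(t,D)=(\sqrt D-\sqrt t)^2$. We say that the *shape bound holds up to* $T_*$ if for every mild $A$ there is a mild $A'$ such that w.o.p. all string slabs satisfy
$$|K(x,y)+q|\le q/A+A'\rho(t),\qquad \rho(t)=\max(1,t^{1/3},tT_*^{-2/3}),\tag{2.2}$$
for $0\le D\le t\epsilon^{-2}$. By fact (F1) of Section 5.1, Brownian slabs satisfy (2.2) for all $D\ge0$ and all $T_*$.

Suppose a path is cut into parts of lengths $t_i$ that climb $D_i$ levels. With $u=\sqrt{D/t}$ and $u_i=\sqrt{D_i/t_i}$,
$$\sum_i q(t_i,D_i)-q(t,D)=u^{-1}\sum_i t_i(u_i-u)^2 .\tag{2.3}$$
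So the upper bound in (2.2) passes to concatenations. The lower bound does too, by following the straight segment, since rounding a level changes $q$ by $O(1+\sqrt q)$. Hence (2.2) extends to hybrids, and it need only be checked for $t\le T_*$.

For a path that is optimal up to $\rho(t)$, the bound (2.2) shows that (2.3) is at most $C(q/A+A'\rho(t))$. This has two consequences.

**(P1)** If $M\le t\le T_*$ and $|D-t|\le w\le t/2$, such a path stays within $C(w/\sqrt A+\sqrt{A'}\,t^{2/3})$ levels of the straight segment.

**(P2)** If $D-t\prec t\min(t,T_*)^{-1/3}$, an optimal path climbs $D'$ levels with $D'-s\prec s^{2/3}$ in every subslab of length $s\in[M,T_*]$. We say that it crosses the subslab *in the band*.

For (P1), cut the path into two parts. For (P2), take $A=\log^2n$ and shrink the slab to the subslab in $O(\log n)$ steps, each keeping at least a third of the current length $t'$. By (2.3), one step changes $u$ by at most $C|u-1|/\log n+C\sqrt{A'\rho(t')/t'}$. Summing gives (P2).

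## 3. Comparing strings with Brownian motions one scale at a time

Consider a slab of length $t\in[M,T_*]$. A *tube* is a region in which level minus time lies in a given interval. Its *neighbourhood* is the tube widened by $r$ on each side.

A *frame* is a family of mildly many tubes of width $\prec t^{2/3}$, at mutual distances at least $3r$. We require that $t^{2/3}\le r\prec t^{2/3}$, and that $r$ is so large that (P1) confines the nearly optimal paths between the ends of a tube to its neighbourhood. The neighbourhoods are disjoint, so we may give each tube its own independent Brownian environment.

A *test of degree* $p$ consists of a frame and functions $f,g_1,\dots,g_p$ with values in $[-\infty,\infty)$. It defines
$$\xi_i=\max\{f(x)+K(x,y)+g_i(y)\},\qquad \Pi=\prod_{i=1}^p t^{-1/3}\xi_i ,$$
where $x,y$ run over the two ends of a common tube. We normalize so that the maximum of $f(x)+g_i(y)$ over these pairs is $0$. Then $\Pi\prec1$ w.o.p.

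For a subslab $I$, let $\Delta_I\Pi$ be the expectation of $\Pi$ given $X$ when $I$ is a string slab, minus the same expectation when $I$ is Brownian. Unless stated otherwise, the rest of the slab is Brownian. We write $\Delta\Pi$ when $I$ is the whole slab. A *padded* test is one whose slab has Brownian margins of length $1$ at both ends, and then $\Delta$ refers to the part between the margins.

Let $a=M^{C_1}$ and $b=M^{C_2}$, where $1\ll C_1\ll C_2\ll C_3$ are absolute constants. The hypothesis $\mathbf H(T)$ says that the following hold for some deterministic $\mu\prec b\epsilon^2$.

**(a)** The shape bound holds up to $MT$.

**(b)** For typical $X$, all tests on slabs of length $t\in[M,MT]$ simultaneously satisfy $\Delta\Pi\prec a\epsilon t^{1/6}$.

**(c)** Padded tests of length $T+2$ satisfy $E\Delta\Pi\prec b\epsilon^2T^{1/3}$ in degree one, and $E\Delta\Pi\prec bM^{1/3}\epsilon^2T^{1/3}$ in every degree.

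The mild factors and the typical set may depend on the degree and on the mild sequences that bound the frame. Let $T_0$ be the multiple of $\epsilon^2$ nearest to $M^{12}$. We consider scales $T=M^jT_0$ with
$$\epsilon T^{1/6}\le M^{-C_3}.\tag{3.1}$$
There are boundedly many such scales, so we may lose a mild factor at each of them.

**Lemma 3.1 (first scale).** $\mathbf H(T_0)$ holds with $\mu=0$.

**Lemma 3.2 (localization).** Assume the shape bound up to $T_*$, and consider a test on a hybrid of length $t\le T_*$. There is a mild $A_1$ with the following property. Let $J$ be a Brownian subslab of length $s$, and let $I$ be an adjacent subslab of length $\lambda\asymp s/A_1$, with $\lambda\ge M$. Then the environment outside $I$ determines numbers $\xi_i^0$ and a test $(\xi_i')$ on $I$ such that w.o.p.
$$\xi_i=\xi_i^0+\xi_i',$$
however $I$ is filled. The frame of this test can be chosen without looking at a subslab of length $\lambda$ on the other side of $J$.

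The same holds for any mildly many maxima of this form with a common $f$, provided their optimal paths satisfy the conclusion of (P2) on these subslabs and different tubes stay $s^{2/3}$ apart.

Expanding the product in Lemma 3.2 gives
$$\Pi=\Pi^0+\sum_{\Pi'}\kappa_{\Pi'}\Pi',\qquad \kappa_{\Pi'}\prec(\lambda/t)^{\deg\Pi'/3},\tag{3.2}$$
where the $\Pi'$ are tests on $I$. These tests, their coefficients and $\Pi^0$ are determined outside $I$.

In the next two lemmas we assume $\mathbf H(T)$ and the shape bound up to $M^2T$.

**Lemma 3.3 (two replacements).** Let $I,I'$ be adjacent subslabs, each of length at least $T$, of a slab of length $t\le M^2T$. For typical $X$, all tests satisfy
$$\Delta_I\Delta_{I'}\Pi\prec M^Ca^2\epsilon^2t^{1/3}.$$

**Lemma 3.4 (one replacement is a shift).** Put $\mathcal E=b\epsilon^2T^{2/3}$. There is a number $\bar\psi\prec\mathcal E$ with the following property. Let $\xi$ come from a test of degree one on a slab of length $MT+2$, and let $I$ be a subslab of length $T$ at distance $s\ge1$ from its ends. Then
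$$E\Delta_I\xi-\bar\psi\prec\mathcal E\,(1+s/T)^{-1/3}.$$

**Proposition 3.5.** Under (3.1), $\mathbf H(T)$ implies $\mathbf H(MT)$.

*Proof. Step 1: the shape bound.* Let $t\in[MT,M^2T]$. If $|D-t|\ge A_2t(MT)^{-1/3}$ with $A_2$ a large enough mild sequence, the old error $A't(MT)^{-2/3}$ is at most $q/A$, and there is nothing to prove.

For any other entry put $\zeta=t^{-1/3}(K(x,y)+q)$ and $\phi=(1+\zeta^2)^p$. Cut the slab into at most $M^2$ pieces with lengths in $[T,2T]$, and make them Brownian one at a time, from right to left. By (P2), Lemma 3.2 applies to each piece. The pieces too close to the right end are an exception, but there (P2) already confines the path to a single tube.

Every derivative of $\phi$ is bounded by a constant times $\phi$. So by (b), each replacement changes $E[\phi\mid X]$ by a relative amount $\prec a\epsilon T^{1/6}\le M^{-3}$. The Brownian value is bounded by (F1), so $E[\phi\mid X]$ is bounded for every $p$. Markov's inequality and a union bound give $\zeta\prec1$ w.o.p. for all these entries. This proves (a).

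*Step 2: the new centering.* Replace $\mu$ by $\mu+\bar\psi/T$. This changes a test of length $t$ by $\prec b\epsilon^2t^{2/3}T^{-1/3}$. By (3.1), $\mathbf H(T)$ and Step 1 remain valid, and Lemma 3.4 now holds with $\bar\psi=0$.

If a slab is cut into consecutive subslabs $I_1,\dots,I_N$, then
$$\Delta\Pi=\sum_{l}\Delta_{I_l}\Pi+\sum_{l\ge2}\Delta_{I_1\cup\dots\cup I_{l-1}}\Delta_{I_l}\Pi .\tag{3.3}$$
We use subslabs of length $T$, except that the last may have length up to $2T$. By Lemma 3.3 and the choice of $C_2$, the second sum is $\prec b\epsilon^2t^{1/3}$.

*Step 3: proof of (c).* Here $N=M$. In degree one, Lemma 3.4 bounds the mean of the first sum in (3.3) by a mild multiple of
$$(MT)^{-1/3}\mathcal E\sum_{l\le M}l^{-1/3}\le Cb\epsilon^2(MT)^{1/3}.$$
In general degree, apply (3.2) to each $I_l$ together with its margins. The resulting tests and coefficients do not depend on $X$. Tests of degree one contribute $\prec M\cdot M^{-1/3}b\epsilon^2T^{1/3}$, and the others contribute $\prec M\cdot M^{-2/3}bM^{1/3}\epsilon^2T^{1/3}$. Both bounds equal $bM^{1/3}\epsilon^2(MT)^{1/3}$.

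*Step 4: proof of (b).* Let $MT<t\le M^2T$. By (3.1), the second sum in (3.3) is $\prec\epsilon t^{1/6}$. By (3.2) and (b), each term of the first sum is $\prec v:=N^{-1/3}a\epsilon T^{1/6}$. We must bound this sum by $\sqrt N\,v$, simultaneously for all tests. The two end terms can be discarded.

For dyadic $s\ge T$, consider the $O(s/T)$ subslabs whose distance from the nearer end lies in $[s,2s)$. Condition on the Brownian environment in the two end slabs of length $s/2$. Let $Z_l$ be the conditional value of $\Delta_{I_l}\Pi$, with paths in $I_l$ confined to the neighbourhoods of the tubes. Lemma 3.2 still applies, with $J$ on the side facing the centre. So we may truncate $Z_l$ at a mild multiple of $v$, and (c) gives $\sum|EZ_l|\prec\epsilon t^{1/6}$.

For each tube, $Z_l$ uses an interval of letters of $X$ of length at most $2T\epsilon^{-2}$. This interval moves by $T(\epsilon^{-2}-1)$ when $l$ increases by one. Thus, for a fixed test, the $Z_l$ split into mildly many families of independent variables.

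It remains to count the tests. By (P2), only band entries of the two end kernels matter. These are covered by $\prec(t/s)^{2/3}$ squares of side $s^{2/3}$. By Lemma 5.3(i) below, on each square the kernel is a maximum of mildly many functions $\alpha(x)+\beta(y)$. So, given its frame, a test enters the $Z_l$ only through $\prec(t/s)^{2/3}$ numbers of the form $\max(f+\alpha)$ or $\max(\beta+g_i)$. Round these to precision $n^{-10}$ and keep one test for each frame and each outcome. The logarithm of the number of tests kept is $\prec(t/s)^{2/3}$, and the choice does not depend on $X$.

Hoeffding's inequality and a union bound now give, w.o.p. and for all tests,
$$\sum(Z_l-EZ_l)\prec v\sqrt{(s/T)(t/s)^{2/3}}\le Cv\sqrt N .$$
Integrate out the end slabs and sum over $s$. Since $v\sqrt N\le a\epsilon t^{1/6}$, this proves (b). ∎

## 4. Letting the number of gaps be $k=n^\alpha$

**Theorem 4.1.** Let $0<\alpha<3/4$ and $k=\lfloor n^\alpha\rfloor$. In both the binary and the normal case there are numbers $\mu_n$, with $|\mu_n|\le n^{o(1)}k/n$, such that
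$$\frac{L_n^k-(2+\mu_n)\sqrt{nk}+c_*k}{n^{1/2}k^{-1/6}}\tag{4.1}$$
converges in law, and with all moments, to the GUE Tracy–Widom distribution. The conditional law given $X$ converges in probability to the same limit.

*Proof.* Since $\alpha<3/4$, the ratio $\epsilon^{-6}/k$ is a positive power of $n$. For small $\eta$, Lemma 3.1 and Proposition 3.5 therefore give $\mathbf H(T)$ with $M\le k\le MT$, and $a\epsilon k^{1/6}$ is a negative power of $n$.

Apply (b) on the slab $[0,k]$, with $f$ finite only at $0$ and every $g_i$ finite only at $k$. For typical $X$, each conditional moment of $k^{-1/3}K(0,k)$ differs by $o(1)$ from its Brownian counterpart. By (F1), the latter converges to the corresponding Tracy–Widom moment, and these moments determine the distribution. By (2.1), $k^{-1/3}K(0,k)$ is (4.1) with $\mu_n=\mu\prec M^{C_2}k/n$. Finally let $\eta\to0$ slowly. ∎

Since the moments converge, one may also center by $EL_n^k$, and the limit is then the centered Tracy–Widom distribution.

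**Theorem 4.2.** Let $3/4\le\alpha<1$ and $k=\lfloor n^\alpha\rfloor$. In both cases $\operatorname{Var}L_n^k\le kn^{o(1)}$. In the normal case $\operatorname{Var}L_n^k\ge(2-o(1))k$, and there are no numbers $m_n$ for which $(L_n^k-m_n)/(n^{1/2}k^{-1/6})$ converges to the Tracy–Widom distribution.

*Proof.* The induction gives the shape bound up to some $T_*$ with $\epsilon^{-6}M^{-C}\le T_*\le k$. Cut both strings into $O(k/T_*)$ blocks of at most $T_*\epsilon^{-2}/2$ letters.

By (P2), the optimal path uses the letters of a given block within one subslab of length $T_*$, which it crosses in the band. Resample the block and reoptimize the path in that subslab only. By (2.2), the loss is w.o.p. $\prec T_*^{1/3}$. The Efron–Stein inequality gives $\operatorname{Var}K(0,k)\prec kT_*^{-1/3}\le M^Ck\epsilon^2$. Since $\eta$ is arbitrarily small, (2.1) gives the upper bound.

In the normal case write $L_n^k=|Y|\Lambda$, where $|Y|$ is the Euclidean norm of $(Y_1,\dots,Y_n)$. By homogeneity, $\Lambda$ depends only on $X$ and $Y/|Y|$, so it is independent of $|Y|$. The shape bound gives $\Lambda/\sqrt k\to2$ in probability. Hence $\operatorname{Var}L_n^k\ge E\Lambda^2\operatorname{Var}|Y|\ge(2-o(1))k$. Moreover,
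$$L_n^k=\sqrt n\,\Lambda+2\sqrt k\,(|Y|-\sqrt n)+o_P(\sqrt k).$$
The first two terms are independent, and the second, divided by $\sqrt k$, tends to $\mathcal N(0,2)$.

For $\alpha>3/4$ this rules out tightness on the scale $n^{1/2}k^{-1/6}\ll\sqrt k$. For $\alpha=3/4$, every limit law has the convolution factor $\mathcal N(0,2)$, so its left tail is at least Gaussian. The left tail of the Tracy–Widom distribution is $e^{-(1+o(1))|x|^3/12}$. ∎

**Remark.** We expect the threshold to be sharp in the binary case too, and the limit to be normal for $\alpha>3/4$. Neither is proved here.

## 5. Technical results

### 5.1. Known facts

**(F1)** The Brownian passage value through $N$ levels in time $t$ has the law of $\sqrt t\,\lambda_1$, where $\lambda_1$ is the largest eigenvalue of an $N\times N$ GUE matrix [Ba, GTW]. The variable $N^{1/6}(\lambda_1-2\sqrt N)$ converges to the Tracy–Widom distribution and has exponential tails uniformly in $N$ [LR].

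**(F2)** Number $N$ Brownian lines on $[0,\infty)$ so that paths go from line $N$ to line $1$. They determine lines $W_1\ge\dots\ge W_N$, the *melon*, with the same passage values from $(x,N)$ to $(y,1)$ [DOV, Proposition 4.1]. The melon is Dyson's Brownian motion [OY], with drifts $\sum_{l\ne i}(W_i-W_l)^{-1}$. Given everything else, its top lines on an interval are Brownian bridges conditioned not to meet each other or the next line.

Furthermore, the passage value in $W$ from $(x,N)$ to $(z,m)$ equals $W_m(z)-V$. Here $V$ is the smallest sum of increments along a path through the lines $1,\dots,m$ during $[z-x,z]$, in another process with the law of $W$ [DOV, Lemma 5.3].

**(F3)** Each $W_i-EW_i$ satisfies the Brownian modulus of continuity bound, with Gaussian tails, uniformly in $i$ and $N$ [Wu, Theorem 1.1]. For $N\ge n^{\eta/2}$, rigidity [EYY] gives w.o.p. $W_i(t)=2\sqrt{Nt}-\sqrt tN^{-1/6}(\gamma_i+e_i)$, where $\gamma_i\asymp i^{2/3}$ is deterministic and $e_i\prec1$.

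**(F4)** For Brownian lines with drifts, the joint law of the passage values from the first line to the last does not depend on the order of the drifts. Indeed, for two lines these values are functions of the melon, whose law is symmetric in the two drifts [RP].

**(F5)** A *reflected system* is a family of Brownian particles $x_1\le\dots\le x_m$, each pushed upward by the preceding one. This is how the passage values to $m$ consecutive lines evolve. Its transition density is $\det[\Phi_t^{(i-j)}(y_j-x_i)]$, where $\Phi_t^{(l)}$ is the $l$-th iterated integral of the heat kernel, or its $|l|$-th derivative if $l\le0$. In $x$, this determinant solves the heat equation, and its $x_i$-derivative vanishes on $x_i=x_{i-1}$ [Wa, Proposition 8].

**(F6)** Take polynomially many independent centered vectors in $\mathbb R^m$ of norm at most $1$. Suppose they can be grouped into consecutive blocks whose sums have covariances between $\frac12\mathrm{Id}$ and $4\,\mathrm{Id}$. Then their partial sums can be coupled with those of independent normal vectors having the same covariances, with error at most $(m\log n)^C$ w.o.p. [Z, Theorem 3].

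### 5.2. How to handle a small number of levels

**Lemma 5.1.** Let $(x_{j,d})$ be signs, with $d$ in a set of size $m$, such that $|\sum_{j\in J}x_{j,d}x_{j,d'}|\le\sqrt{|J|}\log n$ for all intervals $J$ and all $d\ne d'$. Then the walks $\sum_jx_{j,d}Y_j$ can be coupled with independent Brownian motions, with error $\prec m^C$ w.o.p.

For $d\neq d'$ the products $X_{j-d}X_{j-d'}$ are independent fair signs. So for typical $X$ the lemma applies to every set of $m$ levels. A path through these levels climbs at most $m$ times, so the finite entries of the string kernel are within $\prec\epsilon m^C+|\mu|t$ of the Brownian ones.

*Proof.* The sum $S_J$ over an interval $J$ has covariance $\Gamma_J=|J|\,\mathrm{Id}+O(m\sqrt{|J|}\log n)$. Applying (F6) to rescaled blocks of about $4(m\log n)^2$ columns, we may assume that the steps are normal.

Now bisect repeatedly, down to this block length. Build the sum over the left half $J'$ of $J$ as
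$$S_{J'}=\Gamma_{J'}\Gamma_J^{-1}S_J+(\Gamma_{J'}-\Gamma_{J'}\Gamma_J^{-1}\Gamma_{J'})^{1/2}\zeta_J ,$$
with $\zeta_J$ standard normal, and the total sum as $\Gamma^{1/2}\zeta$. Build the Brownian motion from the same normal vectors. The two matrices above differ from their Brownian versions by $\prec m|J|^{-1/2}$ and $\prec m$. So each of the $O(\log n)$ generations adds an error $\prec m^{3/2}$. ∎

**Lemma 5.2.** Let $R\ge\log n$ and $1\le t\le R$. Let $Z$ consist of independent reflected systems with at most $R$ particles in all, and let $x^0$ be any state.

(i) If $|\Phi|\le1$, then on the states within distance $R$ of $x^0$, the function $E_x\Phi(Z_t)$ agrees up to a negligible error with a solution $u(t,x)$ of the heat equation that is entire in $x$. Its spatial derivatives of order $l$ are at most $l!R^{Cl}$ there. Also $\partial_du=0$ on every hyperplane $x_d=x_{d-1}$ of neighbouring particles that meets this set.

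(ii) Outside an event of negligible probability, any coordinate of $Z_t$, any difference of two coordinates, and any pair of spacings has density at most $R^C$.

*Proof.* An initial spacing larger than $R^4$ stays open w.o.p., so we cut the system there and translate the parts. We may then restrict all coordinates to size $R^C$. By (F5), $u$ is entire, and it is bounded by $e^H$, with $H=R^C$, at complex points of that size.

Suppose $U$ is holomorphic, with $|U|\le e^H$ on $|z|\le2$ and $|U|\le1$ on $[0,1]$. In the disc slit along $[0,1]$, the circle has harmonic measure at most $C\sqrt{|z|}$. By the two-constants theorem, $|U|\le e$ for $|z|\le cH^{-2}$. Therefore
$$|U^{(l)}(0)|\le l!\,(CH^2)^l.\tag{5.1}$$
Apply this to $U(z)=u(t,x+zv)$, with $v$ in the cone of states. Each coordinate vector is a difference of two vectors of that cone, so polarization gives (i).

The densities in (ii) are entire functions with the same growth bound. For a sum $z$ of several spacings, one sees this by writing the spacings as $z$ times a point of a simplex. If such a density has maximum $\mathsf m\ge1$ on a unit interval or square, then by (5.1) its gradient there is at most $\mathsf mR^C$. Its integral is at most $1$, so $\mathsf m\le R^C$. ∎

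### 5.3. How a long Brownian slab smooths a profile

In this subsection a *profile* is a function of time on a fixed level. For $\theta>0$, let $Q_\theta$ be the Markov operator that adds one Brownian line $\beta$ with drift $-\theta$:
$$(FQ_\theta)(y)=\max_{x\le y+\theta^{-2}}\{F(x)+\beta(y+\theta^{-2})-\beta(x)\}-\theta^{-1}.$$
These operators commute, by (F4). Crossing $N$ levels of a Brownian slab is $Q_1^N$, if position is measured by time minus level. In this coordinate the neighbourhood of a tube is a fixed interval, its *window*.

Suppose a Brownian slab of length $s$ carries a frame. In each tube choose $N\asymp s$ consecutive levels that cross the tube inside the slab. The kernel then factors into three independent parts. The middle part is the kernel $\mathcal K$ of $Q_1^N$ on a window $[-w,w]$, where $N^{2/3}\le w\prec N^{2/3}$. In this way the next two lemmas apply to slabs. They also hold with time reversed.

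We assume $N\ge n^{\eta/2}$, and we call $F$ *Hölder* if $F(x)-F(y)\prec1+|x-y|^{1/2}$.

**Lemma 5.3.** There are mild $m$ and $A$ such that the following hold on $[-w,w]$.

(i) W.o.p., $\mathcal K(x,y)=\max_{i\le m}\{\alpha_i(x)+\beta_i(y)\}$ for some random functions $\alpha_i,\beta_i$.

(ii) For any function $\omega(x,y)$, the maximum $\zeta=\max(\omega+\mathcal K)$ satisfies
$$P(\zeta>z-u)\le e^{Au/N^{1/3}}P(\zeta>z)+\text{negligible},\qquad 0\le u\le N^{1/3}/A .$$

(iii) If two profiles differ by at most $\delta N^{1/3}$, the laws of their images under $\mathcal K$ are at total variation distance $\prec\delta^{1/3}$.

*Proof.* After a translation and a change of $w$, paths go from times $x\in[0,w]$ to times $y\in[N,N+w]$. We compute in the melon. Put $t_0=N-w$. By (F3), for $i\le m$ and times $r<r'$ within $3w$ of $N$,
$$W_i(r')-W_i(r)=(r'-r)(1+O(w/N))+O(1+\sqrt{r'-r}\,\log n).\tag{5.2}$$

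(i) Suppose an optimal path visits line $m$ at a time $z\ge t_0$. The passage value from $(x,N)$ to $(z,m)$, minus $W_m(z)$, is nondecreasing in $z$. Bound it by (F2) at time $N+w$, and apply (5.2) both to $V$ and to the rest of the path. The path gains at most
$$W_m(z)-x+(y-z)+O(w^2/N+\sqrt{mw}\log n).$$
For a large enough mild $m$, (F3) gives $W_m(z)\le N+z-cm^{2/3}N^{1/3}$, and this deficit dominates the error term. But by (F1), the optimal gain is within $\prec N^{1/3}$ of $N+y-x$, with a factor that does not depend on $m$. So for a suitable mild $m$, w.o.p. all optimal paths use only the top $m$ lines after $t_0$. Cutting them at $t_0$ gives (i).

(ii) Let $\chi$ be a trapezoid of height $1$ with ramps of length $w$, supported within $3w$ of $N$. Adding $u\chi$ to the top $i\le m$ lines keeps all lines ordered. By (5.2), the Cameron–Martin density of this shift is w.o.p. at least $e^{-Au/N^{1/3}}$, because the linear terms of the two ramps cancel. The bridge description in (F2) then gives, for any event $\mathcal A$,
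$$P(\text{shifted }W\in\mathcal A)\le e^{Au/N^{1/3}}P(W\in\mathcal A)+\text{negligible}.\tag{5.3}$$
Take $i=m$, with $\chi$ rising on $[t_0,N]$ and constant on $[N,N+w]$. This raises every passage value by at least $u$, which proves (ii).

(iii) First take $\chi=1$ on $[t_0,N+w]$. The shift adds $u$ to the minimum of $W_i-W_{i+1}$ over this interval. Let $u$ run through the multiples of $\gamma N^{1/3}$ in (5.3). The resulting events are disjoint, so this minimum is below $\gamma N^{1/3}$ with probability $\prec\gamma$. We take $\gamma=\delta^{1/3}$.

At time $t_0$, the passage values from the two profiles to the top $m$ lines differ by at most $\delta N^{1/3}$. Let $H(r)$ be the first vector evolved along these $m$ lines of $W$. Let $H'(r)$ be the second vector evolved along $W+v$, where
$$v(t_0)=0,\qquad \dot v=(H-H')/(N-r)\ \text{ for } r<N,$$
and $v$ is constant afterward. Picard iteration gives an adapted solution.

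The quantity $(H_i'-H_i)/(N-r)$ changes only through reflection. It can increase only when it is at most the corresponding quantity for line $i+1$, and decrease only when it is at least that quantity. Hence $|H-H'|\le\delta N^{1/3}(N-r)/w$. Thus $H=H'$ from time $N$ on, while $|\dot v|\le\delta N^{1/3}/w$ and $|v|\le\delta N^{1/3}$.

Stop if one of the top $m$ spacings falls below $\gamma N^{1/3}$ or if rigidity fails. Until then, $W+v$ solves Dyson's equation with an additional drift of norm at most
$$m|\dot v|+C|v|\sum_{i\le m}\sum_{l\ne i}(W_i-W_l)^{-2}\prec\delta\gamma^{-2}N^{-1/3}.$$
The time integral of its square is $\prec\delta^{2/3}$. Girsanov's theorem and Pinsker's inequality give (iii). ∎

The next lemma lets us insert a few free Brownian lines that act on the scale of the whole slab.

**Lemma 5.4.** There is $Q=Q_\theta^m$, with $m$ mild, $\theta\prec N^{-1/3}$ and $m\theta^{-2}=10w$, and there are numbers $\kappa_i$, with $\sum\kappa_i=1$ and $\sum|\kappa_i|$ mild, such that
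$$\operatorname{Law}(FQ_1^N)=\sum_{i\ge1}\kappa_i\operatorname{Law}(FQ_1^NQ^i)\quad\text{on }[-w,w].$$
This holds up to a negligible error in total variation, uniformly over profiles $F$ on $[-w,w]$. One factor $Q$ may be placed first or last, and optimal paths w.o.p. enter and leave it within $[-2w,2w]$. The same holds jointly for mildly many windows with independent environments.

*Proof.* Let all operators act on all windows at once. Fix a small $\delta>0$ and an integer $l$. Choose $m$ and $\theta$ with $m\theta^{-2}=10w$ and $\sigma:=m\theta^{-3}\asymp Nn^{-\delta}$. Then $m\prec n^{2\delta}$.

By (F1) and scaling, the kernel of $Q$ is w.o.p. at least $-\sigma^{1/3}\log^Cn$ on the diagonal, and everywhere at most
$$\sigma^{1/3}\log^Cn-c\min\{(y-x)^2/\sigma,\ \theta|y-x|\}.$$
So no optimal path moves by $w$ inside $Q$, and $Q$ changes a Hölder profile by $\prec\sigma^{1/3}$.

Split $Q_1^N$ into nearly equal factors $P_0,\dots,P_l$. Since the operators commute,
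$$Q_1^N(1-Q)^l=P_0\,(1-Q)P_1\cdots(1-Q)P_l$$
as operators on signed measures. By the Brownian shape bound, we can choose windows $J_0\supset\dots\supset J_l=[-w,w]$ of length $\prec N^{2/3}$ with the following property. In each of the $2^l$ terms, w.o.p. the optimal paths that end in $J_i$ after $P_i$ stay in the middle half of $J_{i-1}$. The profile after $P_{i-1}$ is Hölder on $J_{i-1}$, by (F3) for the top line and a fine net of starting points.

By Lemma 5.3(iii), each factor $(1-Q)P_i$ therefore multiplies the total variation norm on these windows by $\prec n^{-\delta/9}$. The final norm is $\prec n^{-l\delta/9}$. Expand $(1-Q)^l$, and let $\delta\to0$ and $l\delta\to\infty$ slowly. ∎

### 5.4. Proof that few places are nearly optimal

**Lemma 5.5.** Consider a slab of length $s\ge M$, a band, and arbitrary functions $f,g$. Call $x$ *competitive* if, for some band entry $(x,y)$, the value $f(x)+K(x,y)+g(y)$ is within $s^{1/3}/A$ of the largest such value. For a suitable mild $A$, independent of $f$ and $g$:

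(i) In a Brownian slab, w.o.p. the competitive levels are covered by mildly many intervals of length $s^{2/3}$.

(ii) In a string slab with $s\le2M^4$ and typical $X$, they are covered by $\prec M$ such intervals, with probability at least $1-M^{-1/2}$.

*Proof.* Partition the starting levels into intervals of length $s^{2/3}$. Let $\zeta_i$ be the largest band value starting in the $i$-th interval, and let $p_i(z)$ be the probability that $\zeta_i>z$ in a Brownian slab. By (P1), the intervals split into mildly many classes, within each of which the Brownian $\zeta_i$ are independent up to a negligible error.

Fix a class and discard the intervals with $\zeta_i=-\infty$. Put $\nu=\log^2n$ in case (i) and $\nu=M$ in case (ii). We may assume that more than $2\nu$ intervals remain. Choose $z$ with $\sum p_i(z)=\nu$. Lemma 5.3(ii) gives $\sum p_i(z-s^{1/3}/A)\le3\nu$. It suffices to show that some $\zeta_i$ exceeds $z$, and that at most $6\nu$ of them exceed $z-s^{1/3}/A$.

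In case (i) this follows from Chernoff's bound. In case (ii), apply Lemma 5.1 to each pair of intervals. The coupling error is $\epsilon M^C$. By Lemma 5.3(ii), the first two moments of each count agree with the Brownian ones up to a factor $1+O(\epsilon M^C)$. So both counts have variance $O(M)$, and Chebyshev's inequality gives failure probability $O(1/M)$ for each class. ∎

*Proof of Lemma 3.2.* Treat each tube and each index $i$ separately. By (P2), the optimal path crosses $J$ and its two neighbours of length $\lambda$ in the band. Replace the kernels of the two neighbours by $0$ on the band and by $-\infty$ off it. By (2.2), this changes the value of such paths by $\prec\lambda^{1/3}$.

For large $A_1$, the optimal path is therefore competitive in $J$, for functions $f,g$ that depend neither on $J$ nor on its two neighbours. By Lemma 5.5(i), it crosses $I$ in one of mildly many tubes of width $O(s^{2/3})$.

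Intersect these tubes with the original neighbourhood, and merge those at distance less than $3r$, where $r=s^{2/3}/4$. Different original neighbourhoods are never merged. Choose $A$ in (P1) much larger than the squared number of tubes, and then $A_1$ so large that $\sqrt{A'}\lambda^{2/3}\ll r$. The merged tubes form a frame for $I$. As functions, take the passage values to the two ends of $I$, computed from the original tube. Normalizing them defines $\xi_i^0$. ∎

### 5.5. Proof that the comparison holds on the first scale

**Lemma 5.6.** Let $(\omega,\omega')=(Y_1,\pm Y_1)$, with an independent fair sign. There are $c_*$ and a function $\varphi(G)=G^2+\chi(G)$ such that
$$E\,\varphi\big(\max(G+\omega,c_*)-\omega'\big)=\varphi(G)+2 .\tag{5.4}$$
The function $\chi$ has polynomial growth. In the normal case it converges exponentially fast at $+\infty$. In the binary case $c_*=1$ and $\chi$ has period $2$ on $[0,\infty)$.

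*Proof.* In the binary case, let $\varphi$ vanish on $(-\infty,0]$ and interpolate $G^2$ linearly between the nonnegative even integers. Then (5.4) is checked directly on $(-\infty,0]$, $[0,2]$ and $[2,\infty)$.

In the normal case, let $S_j$ be the walk with steps $\omega_j-\omega'_j$. Let $\tau$ be the first $j$ with $G+S_{j-1}+\omega_j\le0$, and put $e(G)=E(G+S_\tau)$. Before $\tau$, the walk $G+S_j$ makes on average $O(1+y^+)$ visits to $[y,y+1]$, and from $y$ it is stopped with probability $P(Y_1\le-y)$. It follows that $e(G)=O(1+G^-)$.

It also follows that $e(G)=Ee(G-H)+O(e^{-G})$ for $G\ge0$, where $H$ is the first strict descending ladder height. Since $H$ has a density and exponential moments, the renewal theorem with exponential rate [As, Section VII.2] shows that $e(G)$ converges exponentially fast. Call its limit $-c_*$.

Put $V(G)=G-e(G)=-ES_\tau$. Conditioning on the first step gives $V(G)=E[V(G+\omega-\omega');\,G+\omega>0]$. Thus, if $\varphi'(G)=2V(G-c_*)$, the two sides of (5.4) have the same derivative. They agree as $G\to\infty$, because $E(\omega-\omega')^2=2$. ∎

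*Proof of Lemma 3.1.* In a slab of length at most $2$, there are at most $n^{C(D+1)}$ paths that climb $D$ levels. So w.o.p. the letters contribute $O(\sqrt{D+1}\log n)$ to each of them. This gives the shape bound up to $1$, which implies (a) for the entries with $t\le MT_0$ and $D>M^{30}$. Lemma 5.1 gives (a) for the other entries, and it also gives (b).

For (c) we show that $E\Delta\Pi=O(\epsilon^2)$. In the rest of this proof, $O(\cdot)$ hides a factor $M^C$.

*Setup.* Give each tube its own copy of the levels it needs. Outside its neighbourhood, replace the letters $X_{j-d}$ in this copy by fresh independent signs. By Lemma 5.1 and (P1), w.o.p. this does not change $\Pi$. Now the signs $x_{j,d}$ in any one column are distinct independent variables, and each variable occurs in only one *row* $j-d=i$.

Let $h_j(d)$ be the passage values after column $j$, in units of $\epsilon$ and before the subtraction of $t+(y-x)$. They satisfy
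$$h_j(d)=\max\{h_{j-1}(d)+\omega_d,\ h_{j-1}(d-1)+c_*\},\qquad\omega_d=x_{j,d}Y_j .$$
We discard the levels where they equal $-\infty$. The spacings $G_d=h(d)-h(d-1)$ start out nonnegative, and they never fall below $\min(0,c_*-\max|Y_j|)$. Call a spacing *small* if it is at most $\log^2n$. Because of the left margin, Lemmas 5.1 and 5.2(ii) apply at every column. They show that some spacing is small with probability $O(\epsilon)$, and that two are small with probability $O(\epsilon^2)$.

Truncate $\Pi$ at a mild level. Let $u_j(h)$ be its expectation when the state after column $j$ is $h$ and everything later is Brownian. Because of the right margin, Lemma 5.2(i) applies. So $u_j$ extends to slightly negative spacings, its derivatives of order $l\le4$ are $O(\epsilon^l)$, and
$$\partial_du_j=G_d\,\partial_d^2u_j+O(\epsilon^3)\quad\text{when }G_d\text{ is small}.\tag{5.5}$$
Put $U_j=u_j+\frac12\sum_d\chi(G_d)\partial_d^2u_j$, so that $U_j-u_j=O(\epsilon^2)$. By (5.5), closing the negative spacings after the last column also costs $O(\epsilon^2)$. There are $T_0\epsilon^{-2}$ columns, so it suffices to bound the mean increment of $U_j(h_j)$ by $O(\epsilon^4)$ per column, apart from terms of total size $O(\epsilon^2)$.

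*One column.* Write $h=h_{j-1}$ and
$$\zeta_d=\varphi\big(\max(G_d+\omega_d,c_*)-\omega_{d-1}\big)-\varphi(G_d)-\big[(G_d+\omega_d-\omega_{d-1})^2-G_d^2\big].$$
By Taylor's formula and (5.5), the increment $U_j(h_j)-U_{j-1}(h)$ equals
$$[u_j(h+\omega)-u_{j-1}(h)]+\tfrac12\sum_d\chi(G_d)\,\omega\cdot\nabla\partial_d^2u_j(h)+\tfrac12\sum_{d:\,G_d\text{ small}}\zeta_d\,\partial_d^2u_j(h),\tag{5.6}$$
up to an error. The error is $O(\epsilon^4)$, $O(\epsilon^3)$ or $O(\epsilon^2)$ according as zero, one or more spacings are small, so its mean is $O(\epsilon^4)$.

In the binary case there is a further error $O(\epsilon^2)$ whenever a particle is pushed by an amount that is not an even integer, because this changes $\chi$ at the next spacing. Such a push lowers the starting level of the optimal path to that particle. So it happens at most $M^C$ times in all.

The second term of (5.6) has mean zero, since $Y_j$ is symmetric. In the third term, the sign $x_{j,d-1}$ lies in row $j-d+1$, on which $G_d$ does not depend. Flipping this sign changes $\partial_d^2u_j(h)$ by $O(\epsilon^3)$. Averaging $\zeta_d$ over this sign and over $Y_j$ gives zero, by (5.4). So the third term has mean $O(\epsilon^3)\cdot O(\epsilon)$.

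By the heat equation and the symmetry of $Y_j$, the first term has mean
$$\tfrac12\sum_{d\ne d'}E\big[x_{j,d}\,x_{j,d'}\,\partial_d\partial_{d'}u_j(h)\big]+O(\epsilon^4).$$
Averaging over the two signs produces a mixed second difference of $\partial_d\partial_{d'}u_j(h)$. This is $O(\epsilon^4)$ if the two flips act additively on $h$, and $O(\epsilon^3)$ in any case.

A path uses each row at most once. So the flips act additively on a coordinate of $h$, unless the best paths that use one of the two rows at two different levels $e,e'$ have values within $C\log n$. These two sites are at most $M^C$ columns apart. Under the coupling of Lemma 5.1, such a tie puts the difference of the Brownian passage values to $e$ and $e'$ within $O(\epsilon)$ of a quantity determined by later increments. By Lemma 5.2(ii) this has probability $O(\epsilon)$. Hence the first term also has mean $O(\epsilon^4)$. ∎

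### 5.6. Proof that the errors of two replacements multiply

*Proof of Lemma 3.3.* Cut $I$ and $I'$ at distance $s_0\approx M^3$ from their common end. Cut them further into $\prec M$ pieces, a piece at distance $s$ having length between $\max(s,s_0)/(2M)$ and $\max(s,s_0)/M$.

Telescoping from the common end outward writes $\Delta_I\Delta_{I'}$ as a sum of terms $\Delta_P\Delta_{P'}$, over pieces $P\subset I$ and $P'\subset I'$. In each term the slab between $P$ and $P'$ is Brownian, and the rest of $I\cup I'$ consists of strings. The pairs with both pieces within distance $s_0$ recombine into a single *central term*.

*The other terms.* Let $s\ge s_0$ be the distance between $P$ and $P'$, so that both have length at most $s/M$. Divide the region from $P$ to $P'$ into $I_1\supset P$, a Brownian slab $J$, and $I_2\supset P'$, with $|I_1|=|I_2|\asymp s/A_1$. Condition on everything outside $I_1\cup I_2$. Lemma 3.2 provides a frame for $I_1$. In each of its tubes take $N\asymp|I_1|$ levels in the middle third of $I_1$, and let $F$ and $F'$ be the profiles before and after them.

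Let $\Phi(F')$ be the conditional value of $\Delta_{P'}\Pi$ given $F'$. Apply Lemma 3.2 to $P'$, with a Brownian slab inside $I_2$. By (3.2) and (b), w.o.p. $\Phi\prec a\epsilon s^{1/2}t^{-1/3}$, for both fillings of $P$. We truncate $\Phi$ at this level.

Next apply Lemma 5.4 with one factor $Q$ placed first. Let $x$ be the vector of passage values from $F$ to the lines of $Q$ at time $w$, where the input window ends. The relevant paths leave $Q$ after time $8w$. In between, $x$ evolves as a reflected system with mildly many particles. By Lemma 5.2(i) and scaling,
$$E[\Phi(F')\mid F]=E[\phi(x)\mid F],$$
where, near any given state and up to a negligible error, the derivatives of $\phi$ of order $l$ are $\prec\|\Phi\|_\infty s^{-l/3}$.

Each coordinate of $x$ is a maximum over paths that cross $P$ and then follow one tube for a time $\asymp|I_1|$. So Lemma 3.2 writes $x=x^0+\xi'$, where $\xi'$ is a test on $P$. Expand $\phi$ by Taylor's formula at a state within $\prec|P|^{1/3}$ of $x^0$. Since $|P|\le s/M$, the remainder is smaller than any prescribed power of $n$ at a large enough fixed order. Apply (b) to the mildly many monomials. This gives
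$$\Delta_P\Delta_{P'}\Pi\prec a\epsilon s^{1/6}\|\Phi\|_\infty\prec a^2\epsilon^2t^{1/3}.$$

*The central term.* We first confine the optimal paths to $M^C$ levels. Fix an integer $l$. Consider the string slabs to the left of the common end that lie between the distances $s_0M^{i/l}$ and $s_0M^{(i-1)/l}$, and reveal them in the order $i=l,\dots,1$.

For each of them, replace the kernel from its right end to the right end of the central region by $0$ on the band, as in the proof of Lemma 3.2. Then apply Lemma 5.5(ii). For a given tube and a given $g_i$, all $l$ attempts fail with probability at most $M^{-l/2}$. Since $l$ is arbitrary, w.o.p. the optimal paths cross the central region within a set of $M^C$ levels that is determined outside it.

On these levels, couple each half of the central region with a Brownian slab by Lemma 5.1, independently for the two halves. At the common end, the passage values from the left and from the right each change by at most $\delta=\epsilon M^C$.

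Suppose that, with both halves Brownian, the best level at the common end beats every other level by more than $4\delta$, for each $\xi_i$. Then the two changes act additively on each $\xi_i$, and the mixed difference of $\Pi$ is $\prec\delta^2$. By Lemma 5.2(ii), the opposite case has probability at most $\delta M^C$, and in that case the mixed difference is $\prec\delta$. So the central term is $\prec M^C\epsilon^2$. ∎

### 5.7. Proof that one replacement only shifts the mean

*Proof of Lemma 3.4.* Lemma 3.2 and (c) give $E\Delta_I\xi\prec\mathcal E$. We may therefore assume that $s/T$ exceeds any prescribed mild sequence. Applying Lemma 3.2 to a subslab centered at $I$, we may also assume that the test lives on a slab of length $s$ centered at $I$. This reduces $s$ by a mild factor.

*Step 1: a local functional.* In each tube take the strip of levels that the tube crosses from about time $H$ before $I$ until about time $H$ after $I$. Here $H$ is a large mild multiple of $T$. The windows have length $\prec s^{2/3}\le CTM^{-3}$, which is much less than $H$.

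Let $F$ be the passage values to the bottom of the strips, and $G$ those from the top. Let $\psi(F,G)$ be the mean change, over $X$ as well, of the best passage value through the strips when $I$ is changed from Brownian to strings. Then $E\Delta_I\xi=E\psi(F,G)$. For Hölder pairs, $\psi$ has three properties.

1. $\psi\prec\mathcal E$. Indeed, optimal paths cross the strip in the band, so Lemma 3.2 and (c) apply once $H/T$ is large enough.

2. There is $h$, with $T^{1/3}\le h\prec T^{1/3}$, such that $\psi$ depends only on the values of $F$ and $G$ within distance $h^2$ of the set $\{F+G\ge\max(F+G)-h\}$. Adding constants to $F$ and $G$ does not change it. This follows from (2.2).

3. Suppose this set lies in one window and is covered by mildly many intervals of length $h^2$. Then translating the pair by $u\prec(MT)^{2/3}$ changes $\psi$ by $\prec\mathcal EM^{-1/3}$.

To prove property 3, note that the law of the environment is invariant under shifts of the levels. So an integer translation amounts to adding $|u|$ Brownian levels on one side of the strip and removing them on the other. Together with the fractional part of $u$, this changes the profiles by $\prec1+|u|^{1/3}\prec T^{1/3}/M$. Now apply Lemma 5.3(iii), in mildly many windows, to the outer $H/2$ levels on each side. The law of the profiles that emerge changes by $\prec M^{-1/3}$ in total variation. The conditional mean change given these profiles is w.o.p. $\prec\mathcal E$, as in property 1.

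To *cut* a profile outside an interval means to continue it from each endpoint $x_0$ by $F(x_0)-|x-x_0|^{1/2}$. Let the *Bessel pair* be given by $F+G=-\sqrt2R$ and $F-G=\sqrt2B$, where $R$ is a two-sided three-dimensional Bessel process and $B$ is an independent two-sided Brownian motion. Define $\bar\psi$ as the mean of $\psi$ for this pair, cut at distance $(MT)^{2/3}$.

By transience of $R$, property 3 applies to the Bessel pair w.o.p. So moving its centre changes $\bar\psi$ by $\prec\mathcal EM^{-1/3}$, an error we can afford. This $\bar\psi$ depends on $H$, but any two tests can be treated with the same $H$. In the end we may therefore replace $\bar\psi$ by the value of $E\Delta_I\xi$ for one fixed test with $s\asymp MT$.

*Step 2: free lines.* Apply Lemma 5.4 below and above the strips, placing a factor $Q$ next to the strip on each side. The coefficients sum to $1$ and have mild total size. So it suffices to treat the case where $F$ and $G$ are independent outputs of $Q$, from arbitrary inputs. These outputs are Hölder. Rescale so that $s=1$. Then $h\prec(T/s)^{1/3}$, and we must show
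$$E\psi(F,G)-\bar\psi\prec\mathcal Eh.\tag{5.7}$$

Now $F$ is a Brownian line $\beta$ reflected off the passage values $F^-$ of the preceding line. Likewise, in reverse time, $G$ is a line $\beta'$ reflected off $G^-$. Let $\tau$ be the maximizer of $F+G$.

Divide the windows dyadically into intervals $J$ of lengths $\lambda$ ranging from about $1$ to about $h^2$. Call $J$ *safe* if $F-F^-$ at its left end and $G-G^-$ at its right end both exceed $A\sqrt\lambda$. Choose the mild $A$ so that w.o.p. neither $F$ nor $G$ is reflected inside a safe interval. Call $J$ *maximal* if it is safe and none of its ancestors is.

Let $\mathcal F_J$ be generated by everything except the increments of $\beta$ and $\beta'$ in $J$. Let $E_J\in\mathcal F_J$ be the following event: $J$ is maximal and, when these increments are set to zero, $F+G$ on $J$ comes within a large mild multiple of $\sqrt\lambda$ of its overall maximum. If $J$ is maximal and contains $\tau$, then $E_J$ holds w.o.p. We claim that
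$$\sum_{|J|=\lambda}P(E_J)\prec\sqrt\lambda.\tag{5.8}$$

This is trivial for the longest intervals. Otherwise the parent $[x,y]$ of $J$ is unsafe, say at $x$. Let $r$ be the smaller of $1$ and the distance from $x$ to the left end of the window. For $x'\le x$ we have $G(x')\ge G(x)+\beta'(x)-\beta'(x')$. So near-optimality gives
$$\max_{x-r\le x'\le x}\{F(x')+\beta'(x)-\beta'(x')\}-F(x)\prec\sqrt\lambda .$$
This quantity and $F(x)-F^-(x)$ are two spacings of a reflected system that has run for time $r$. By Lemma 5.2(ii) and scaling, both are $\prec\sqrt\lambda$ with probability $\prec\lambda/\max(r,\lambda)$.

In the same way, one spacing of a time-reversed system is $\prec\sqrt\lambda$ at $y$. This event depends only on increments to the right of $y$, so it is independent of the previous one. Its probability is $\prec\sqrt{\lambda/\max(r',\lambda)}$, where $r'$ is defined like $r$ at the right end. Summing the product over the intervals gives (5.8). The same bound for the shortest intervals shows that, with probability $\prec h$, no maximal interval contains $\tau$.

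*Step 3: inside a maximal interval.* The increments of $\beta$ and $\beta'$ in $J$ are independent of $\mathcal F_J$. Up to a constant, $F+G$ on $J$ is the driftless Brownian motion $\beta-\beta'$. Let $\tau_J$ be its maximizer on $J$, and let $u$ be the distance from $\tau_J$ to the ends of $J$.

Let $\mathcal H_J$ be generated by $\mathcal F_J$, by $\tau_J$, and by the increments of $\beta$ and $\beta'$ over the two parts into which $\tau_J$ divides $J$. Outside $J$, the profiles depend on the inside only through the total increments. So $\mathcal H_J$ determines, w.o.p., whether $\tau\in J$. By the arcsine law,
$$E\min(1,h/\sqrt u)\prec h/\sqrt\lambda.\tag{5.9}$$

Let $\psi_r$ be the value of $\psi$ for the pair $(\beta,-\beta')$ cut at distance $r$ from $\tau_J$. Let $r_*$ be $u$ divided by a large mild factor, rounded to a dyadic multiple of $h^2$. If $\tau\in J$, property 2 gives $\psi(F,G)=\psi_{r_*}$, except in three cases. Given $\mathcal F_J$, each case has probability $\prec h/\sqrt\lambda$.

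- The maxima inside and outside $J$ differ by at most $h$. Given the total increments, the inside maximum is that of a Brownian bridge, whose density is $\prec\lambda^{-1/2}$.
- We have $r_*<2h^2$. Here (5.9) applies directly.
- Some point of $J$ at distance more than $r_*/2$ from $\tau_J$ is within $h$ of the maximum. The two sides of $\tau_J$ are Brownian meanders [De]. At time $v$, a meander of length $U$ is below $y$ with probability at most $C\sqrt U\,y^2v^{-3/2}\min(1,y/\sqrt{U-v})$. Take $y=h\log n$ and sum over a grid of mesh $h^2$. This gives $\prec h/\sqrt{r_*}$, and (5.9) applies.

*Step 4: comparison with the Bessel pair.* Given $\mathcal H_J$, on each side of $\tau_J$ the drop of $(\beta-\beta')/\sqrt2$ is the norm of a three-dimensional Brownian bridge, and $(\beta+\beta')/\sqrt2$ is an independent bridge. The displacement of each bridge is w.o.p. at most a mild multiple of the square root of its length. Hence, on the first $r\le r_*$ units of time, their density with respect to Brownian motion differs from $1$ by $\prec\sqrt{r/u}$ w.o.p.

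For the Bessel pair, $\psi_{2r}$ differs from $\psi_r$ only if $R$ returns to $[0,h]$ after time $r/2$. This has probability $O(h/\sqrt r)$. So the conditional mean of $\psi_{2r}-\psi_r$ differs from its Bessel mean by
$$\prec\mathcal E\cdot\frac h{\sqrt r}\cdot\sqrt{\frac ru}=\frac{\mathcal Eh}{\sqrt u}.$$
The same bound holds for $\psi_{h^2}$. Also, the Bessel mean of $\psi_{r_*}$ is within $\prec\mathcal E(h/\sqrt{r_*}+M^{-1/3})$ of $\bar\psi$. Summing over the $O(\log n)$ dyadic values of $r$ gives
$$E[\psi_{r_*}\mid\mathcal H_J]-\bar\psi\prec\mathcal Eh/\sqrt u .$$

Together with Step 3 and (5.9), this shows that
$$E[\psi(F,G)-\bar\psi;\ J\text{ maximal},\ \tau\in J]\prec\mathcal E\,P(E_J)\,h/\sqrt\lambda .$$
Summing over $J$ with (5.8) proves (5.7). ∎
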